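\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\transp}{^{\rm T}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{\bf Solving conic systems under zero-preserving perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.} We analyze convex feasibility problems whose nonzero coefficients are random and whose zeros stay in place. For every convex set and every sparsity pattern, under Gaussian noise of size $\sigma$, the probability that relative errors of size $\e$ in the $N$ random coefficients can change the answer is at most $32N\e/\sigma$. This order is optimal, and the bound extends to arbitrary independent distributions. We deduce that exact second-order conic and semidefinite feasibility can be decided in smoothed polynomial time under such perturbations, from a logarithmic number of digits of each coefficient.}
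\end{quote}

\section{Introduction}\label{s:intro}

Conic programs that come from applications are usually sparse, and their coefficients are usually floating-point numbers. Errors in such data leave the zeros in place and change the other entries by small relative amounts. The probabilistic theory of conic programming rests instead on noise added to all entries, zeros included. That noise removes much of the structure that makes an instance hard. Here we treat noise that keeps it.

Let $K$ be a product of lines, Lorentz cones and cones of positive semidefinite matrices. We want to decide the feasibility of the systems
$$
 Bx=b,\quad x\in K \quad({\rm P})
 \qquad\qquad
 d-B\transp y\in K.\quad({\rm D})
$$
Both, along with their homogeneous and strict variants, are cases of one problem. Fix a convex set $\CC\subseteq\R^n\times\R^m$, and call $A\in\R^{m\times n}$ {\em feasible} if
\begin{equation}\label{eq:F}
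 (x,Ax)\in\CC\quad\text{for some }x\in\R^n.
\end{equation}
For (P), take $A=[B,-b]$ and $\CC=(K\times(0,\infty))\times\{0\}$.

Cucker, Pe\~na and Roshchina~\cite{CPR} showed that homogeneous second-order conic systems can be decided with $\Oh(\log(m+n)+\log C(A))$ digits of precision, where $C(A)$ is Renegar's condition number~\cite{Ren95}. One would like to know how many digits are typically needed. Smoothed analysis~\cite{ST} makes this question precise by perturbing an arbitrary matrix $\bar A$ at random. Its two standard {\em zero-preserving} models replace each nonzero entry $\bar a_{ij}$ by
\begin{equation}\label{eq:models}
 a_{ij}=\bar a_{ij}(1+\sigma g_{ij})
 \qquad\text{or}\qquad
 a_{ij}=\bar a_{ij}+\sigma g_{ij}.
\end{equation}
Here the $g_{ij}$ are independent standard Gaussians, $0<\sigma\le1$, and in the second model $|\bar a_{ij}|\le1$.

Dunagan, Spielman and Teng~\cite{DST} asked whether their smoothed analysis of linear programs extends to these models. They showed that $C(A)$ has no polynomial bound in either one. For nonlinear cones the failure is more serious, as two classical examples with $2\times2$ blocks show (see~\cite{PT} for the second, which is due to Khachiyan).
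\begin{description}
\item[(a)] The system $X\succeq0$, $X_{11}=0$, $X_{12}=1$ is infeasible, and arbitrarily close to feasible systems. This remains so for all nonzero values of its three nonzero coefficients. It is ill-posed in Renegar's sense with probability one.
\item[(b)] Consider $X^i\succeq0$, $X^i_{11}=1$, $X^i_{12}=X^{i-1}_{22}$ for $i=1,\dots,k$, where $X^0_{22}=54$. Multiply each coefficient by any factor in $[1/2,3/2]$. The system stays feasible, but $X^i_{22}\ge(X^{i-1}_{22})^2/27$, so every solution has $X^k_{22}\ge2^{2^k}$.
\end{description}
Thus weak infeasibility and doubly exponential solutions, two of the main obstacles to deciding semidefinite feasibility in polynomial time, survive the perturbation.

We measure the data errors as floating-point arithmetic does. Let $\rho(A)$ be the infimum of those $\e$ for which changing the entries of $A$ by relative amounts less than $\e$ can change the answer to~\eqref{eq:F}. The {\em componentwise condition number} is $c(A):=1/\rho(A)$. Roughly, $\log_2c(A)$ is the number of digits of the data on which the answer depends. In the setting of~\cite{CPR} we have $c(A)\le\sqrt m\,C(A)$, while in example (a) $c(A)=1$ and $C(A)=\infty$.

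Our main result, Theorem~\ref{th:tail}, gives for every convex set $\CC$, every $\bar A$ with $N$ nonzero entries, and both models in~\eqref{eq:models},
$$
 \Prob\{c(A)>t\}\le\frac{32N}{\sigma t},
 \qquad
 \Ex\log_2c(A)\le\log_2\frac N\sigma+7.
$$
The set $\CC$ need not be closed or semialgebraic, and no constraint qualification is assumed. The theorem itself covers arbitrary independent entries, discrete ones included. For every choice of atomless distributions its bound is attained up to a universal constant.

Theorem~\ref{th:alg} turns this into a complexity bound. It provides a deterministic algorithm that decides (P) and (D) exactly and never returns a wrong answer. Under~\eqref{eq:models} its expected number of bit operations is polynomial in the size of the input and $\log(1/\sigma)$, and the expected number of digits it reads from each coefficient is at most
$$
 \log_2(1/\sigma)+\Oh(\log(m+n)).
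$$
The proof of Theorem~\ref{th:tail} is elementary and self-contained. Theorem~\ref{th:alg} also uses the recent polynomial-time algorithm for max-norm contractions~\cite{OpenAI,Fearnley}, and inherits its very large exponent.

In what follows, absolute values of vectors and matrices, and inequalities between them, are taken entry by entry. We write $a\circ y$ for the entrywise product. For a set $T$ of coordinates, $\R^T$ is identified with the space of vectors supported in $T$, and $K_T:=K\cap\R^T$.

Earlier probabilistic bounds for conic condition numbers concern dense noise. Polyhedral systems are treated in~\cite{DST}, and arbitrary regular cones with centered Gaussian data in~\cite{AB}. The general bound of~\cite{BCL} also needs dense noise, and it grows with the degree of the set of ill-posed inputs. Zero-preserving noise has been analyzed in linear algebra: for symmetric matrices with a perturbed diagonal in~\cite{SST}, and by Cheung and Cucker~\cite{ChC} for the first-order componentwise condition of determinants, inverses and linear equations. Beier and V\"ocking~\cite{BV} showed that logarithmically many digits determine the solution of a random binary program, and Theorem~\ref{th:tail} can be seen as a convex counterpart of their result. Deterministic properties of structured distances to ill-posedness are studied in~\cite{Lewis}. The work closest to Theorem~\ref{th:alg} is that of Tang and Lim~\cite{TL}. They decide semidefinite feasibility exactly, in expected polynomial time, when all entries of the constraint matrices are perturbed. The quantity whose sign they test vanishes on every zero-preserving perturbation of example (a).

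Section~\ref{s:cond} states the tail bound and proves the counting lemma behind it. Section~\ref{s:fp} describes the algorithm and shows that it halts once the precision is fine enough in terms of $\rho$. Section~\ref{s:proof} derives both theorems from these lemmas.

\section{The condition of a random convex system}\label{s:cond}

We allow some entries of $A$ to be exact. Fix a set $\EE$ of $N\ge1$ positions, and consider matrices whose entries $a_e$, $e\in\EE$, are nonzero. In the Introduction $\EE$ was the set of all nonzero positions.

\begin{definition}
A matrix $A'$ is an {\em $\e$-perturbation} of $A$ if $|a'_e-a_e|<\e|a_e|$ for $e\in\EE$ and $A'$ agrees with $A$ outside $\EE$. We let $\rho(A)\in[0,\infty]$ be the infimum of the $\e>0$ such that $A$ has both a feasible and an infeasible $\e$-perturbation.
\end{definition}

Since the inequalities are strict, $\rho(A)<\e$ holds exactly when $A$ has $\e$-perturbations of both kinds. This is an open condition on $(a_e)_{e\in\EE}$, so it defines a measurable event whatever $\CC$ is.

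For random entries, define the {\em relative concentration functions}
$$
 Q_e(\e):=\sup_{t\in\R}\Prob\{|a_e-t|\le\e|t|\},
 \qquad
 Q(\e):=\sum_{e\in\EE}Q_e(\e).
$$

\begin{theorem}\label{th:tail}
Let $\CC\subseteq\R^n\times\R^m$ be convex. Let the entries $a_e$, $e\in\EE$, be independent and almost surely nonzero, and let the other entries of $A$ be arbitrary constants. Then, for all $\e>0$,
$$
 \Prob\{\rho(A)<\e\}\le16\,Q(\e).
$$
\end{theorem}

The proof is completed in Section~\ref{s:proof}.

\begin{corollary}\label{cor:gauss}
If the entries in $\EE$ follow either model in~\eqref{eq:models}, then $Q(\e)\le2N\e/\sigma$. Hence $\Prob\{c(A)>t\}\le32N/(\sigma t)$ and $\Ex\log_2c(A)\le\log_2(N/\sigma)+7$.
\end{corollary}

\begin{proof}
Scaling $a_e$ does not change $Q_e$, so we may assume that $a_e$ is Gaussian with mean in $[-1,1]$ and variance $\sigma^2$. Its density $f$ satisfies
$$
 |s|f(s)\le\sup_g\Big(\frac1\sigma+|g|\Big)\frac{\exp(-g^2/2)}{\sqrt{2\pi}}\le\frac{0.65}\sigma .
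$$
For $\e\le1/2$ this gives $Q_e(\e)\le\frac{0.65}{\sigma}\ln\frac{1+\e}{1-\e}\le2\e/\sigma$. For $\e>1/2$ the last bound is trivial. Theorem~\ref{th:tail} gives the tail estimate, and integrating it gives $\Ex\log_2c(A)\le\log_2(32N/\sigma)+1/\ln2$.
\end{proof}

We reduce Theorem~\ref{th:tail} to a deterministic statement about the following sets.

\begin{definition}
The {\em ratio set} of a convex set $\DD\subseteq\R^\EE\times\R^\EE$ is
$$
 S(\DD):=\{a\in\R^\EE:(y,a\circ y)\in\DD\text{ for some }y\in\R^\EE\}.
$$
Such a vector $y$ is a {\em witness} for $a$.
\end{definition}

The vectors $(a_e)_{e\in\EE}$ for which $A$ is feasible form a ratio set. Indeed, let $A_0$ be $A$ with the entries in $\EE$ set to zero, and let ${\bf e}_i$ be the coordinate vectors of $\R^m$. Take for $\DD$ the convex set of pairs $(y,w)$ for which some $x\in\R^n$ satisfies
\begin{equation}\label{eq:ratio}
 y_{ij}=x_j\ \text{ for }(i,j)\in\EE,
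 \qquad
 \Big(x,\ A_0x+\sum_{(i,j)\in\EE}w_{ij}{\bf e}_i\Big)\in\CC.
\end{equation}

A {\em grid} is a product $G=\prod_eG_e$, where $G_e$ is a set of $L_e\ge2$ real numbers called {\em nodes}. A {\em cell} is a product of open intervals between consecutive nodes, so there are $\prod_e(L_e-1)$ cells. A cell is {\em mixed} for $S$ if it meets both $S$ and its complement.

\begin{lemma}\label{lem:grid}
For every ratio set and every grid, the number of mixed cells is at most
$$
 2\prod_e(L_e+2)-\prod_eL_e-\prod_e(L_e-1).
$$
\end{lemma}

\begin{proof}
See \S\ref{s:gridproof}.
\end{proof}

If every $L_e$ equals a large number $L$, the bound is about $5NL^{N-1}$. The idea of counting cells through coordinate slices goes back to Vitushkin (see~\cite{YC}). The usual argument charges a cell to one of its faces, and loses a factor exponential in $N$ because a face belongs to many cells. We avoid this loss by assigning points to cells injectively. Convex duality then lets us count the cells that meet the complement in the same way.

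We collect the properties of ratio sets in \S\ref{s:ratio} and prove Lemma~\ref{lem:grid} in \S\ref{s:gridproof}. In \S\ref{s:sharp} we show that Theorem~\ref{th:tail} is sharp and note two of its consequences.

\subsection{Two properties of ratio sets}\label{s:ratio}

\begin{lemma}\label{lem:dual}
If $\DD$ is convex and compact, then $S(\DD)$ is closed and its complement is a ratio set.
\end{lemma}

\begin{proof}
Closedness follows by passing to a convergent subsequence of witnesses. Next, $a\notin S(\DD)$ means that the subspace $\{(y,a\circ y):y\in\R^\EE\}$ misses $\DD$. By strict separation, this holds if and only if some linear form vanishing on the subspace is positive on $\DD$. The forms that vanish on it are $(y,w)\mapsto\langle y',w\rangle-\langle a\circ y',y\rangle$ with $y'\in\R^\EE$. So the complement is the ratio set of the convex set
\[
 \{(y',w'):\langle y',w\rangle-\langle w',y\rangle>0\text{ for all }(y,w)\in\DD\}.\qedhere
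\]
\end{proof}

Fix an ordering of $\EE$ and let $\prec$ be the strict lexicographic order on $\R^\EE$. For $J\subseteq\EE$, call $z\in S$ {\em $J$-minimal} if some neighborhood of $z$ contains no $z'\in S$ that agrees with $z$ outside $J$ and satisfies $z'\prec z$.

\begin{lemma}\label{lem:minimal}
A ratio set has at most $2^{|J|}$ $J$-minimal points with prescribed coordinates outside $J$.
\end{lemma}

\begin{proof}
Choose a witness for each such point. If $y$ is the witness of $z$, then $y_e\neq0$ for $e\in J$, since otherwise we could decrease $z_e$ and keep the witness. It is therefore enough to show that distinct points have witnesses with different sign vectors on $J$.

Suppose that $z'\prec z$ are two of the points, and that their witnesses satisfy $y_ey'_e>0$ for all $e\in J$. For $0<\lambda<1$ let $y(\lambda)=(1-\lambda)y+\lambda y'$ and
$$
 z_e(\lambda)=z_e+\frac{\lambda y'_e}{y_e(\lambda)}(z'_e-z_e)\quad(e\in J),
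 \qquad z_e(\lambda)=z_e=z'_e\quad(e\notin J).
$$
Then $z(\lambda)\circ y(\lambda)=(1-\lambda)\,z\circ y+\lambda\,z'\circ y'$, so $z(\lambda)\in S$ by the convexity of $\DD$. The vectors $z(\lambda)-z$ and $z'-z$ have the same signs, so $z(\lambda)\prec z$. As $z(\lambda)\to z$ when $\lambda\to0$, the point $z$ is not $J$-minimal, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grid}}\label{s:gridproof}

Given a ratio set $S$ and a grid $G$, let $Z_J$ be the set of $J$-minimal points whose coordinates outside $J$ are nodes. Then $Z_\emptyset=S\cap G$ and, by Lemma~\ref{lem:minimal},
\begin{equation}\label{eq:ZJ}
 |Z_J|\le2^{|J|}\prod_{e\notin J}L_e.
\end{equation}
Call $G$ {\em generic} for $S$ if $z_i\notin G_i$ whenever $z\in Z_J$ and $i\in J$.

\begin{lemma}\label{lem:generic}
Any grid can be made generic for two given ratio sets by moving its nodes arbitrarily little.
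\end{lemma}

\begin{proof}
Replace each node, independently, by a uniform choice among $k$ nearby numbers. Fix one of the two sets, a set $J$, and $i\in J$. The set $Z_J$ depends only on the nodes of the axes outside $J$. Given these, the probability that some node of $G_i$ is the $i$th coordinate of a point of $Z_J$ is at most $L_i|Z_J|/k$. By~\eqref{eq:ZJ}, the sum of these probabilities over all choices is less than one when $k$ is large.
\end{proof}

\begin{lemma}\label{lem:count}
Let $S$ be a closed ratio set and let $G$ be generic for $S$. The number of cells meeting $S$ is at most
$$
 |S\cap G|+\prod_e(L_e+2)-\prod_eL_e.
$$
\end{lemma}

\begin{proof}
To a cell $\Gamma$ meeting $S$ assign the lexicographically smallest point $z$ of the compact set $S\cap\overline\Gamma$. Let $J=\{e:z_e\notin G_e\}$. The points near $z$ that agree with $z$ outside $J$ lie in $\overline\Gamma$, so $z\in Z_J$.

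We claim that the assignment is injective. Suppose that $z$ is assigned to two cells $\Gamma$ and $\Gamma'$, and take an axis $i$ on which their intervals differ. These intervals are adjacent with common endpoint $z_i$, so $z_i\in G_i$ and $i\notin J$. Let $z'$ be near $z$ and agree with $z$ outside $J\cup\{i\}$. For $e\ne i$, the coordinate $z'_e$ lies in the closed intervals of both cells. The coordinate $z'_i$ lies in at least one of the two. Thus $z'\in\overline\Gamma\cup\overline{\Gamma'}$, and we cannot have both $z'\in S$ and $z'\prec z$. This shows that $z\in Z_{J\cup\{i\}}$, which contradicts genericity.

The number of cells meeting $S$ is therefore at most $\sum_J|Z_J|$. By~\eqref{eq:ZJ}, the terms with $J\ne\emptyset$ add up to at most $\prod_e(L_e+2)-\prod_eL_e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $S=S(\DD)$, and assume that there is a mixed cell. In each cell that meets $S$ choose a point $a\in S$ and a witness $y$. Let $\DD_1\subseteq\DD$ be the convex hull of the finitely many pairs $(y,a\circ y)$. By Lemma~\ref{lem:dual}, $S_1:=S(\DD_1)\subseteq S$ is closed, and its complement is a ratio set $S(\DD')$.

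In each cell that meets the complement of $S$ choose a point outside $S$. These points lie in $S(\DD')$. The same construction gives a closed ratio set $S_2\subseteq S(\DD')$ that contains them all. Now $S_1$ and $S_2$ are disjoint, every cell meets at least one of them, and every mixed cell meets both.

By Lemma~\ref{lem:generic} we can make the grid generic for $S_1$ and $S_2$ while keeping each chosen point in its cell. Let $X$ be the original number of mixed cells. Add the bounds of Lemma~\ref{lem:count} for the two sets, and use $|S_1\cap G|+|S_2\cap G|\le\prod_eL_e$. We obtain
\[
 \prod_e(L_e-1)+X\le\prod_eL_e+2\Big(\prod_e(L_e+2)-\prod_eL_e\Big).\qedhere
\]
\end{proof}

\subsection{On the sharpness and scope of Theorem~\ref{th:tail}}\label{s:sharp}

\begin{proposition}\label{prop:sharp}
Let $a_1,\dots,a_N$ be independent with arbitrary atomless distributions, and let $0<\e<1$. There is a system with these random entries such that
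$$
 \Prob\{\rho(A)<\e\}\ge\tfrac13\min\{1,Q(\e)\}.
$$
\end{proposition}

\begin{proof}
Choose $s_i$ with $\Prob\{|a_i-s_i|<\e|s_i|\}\ge Q_i(\e)/2$, and put $t_i=(1-\e^2)s_i$. The inequality $|a_i-s_i|<\e|s_i|$ is equivalent to $|a_i-t_i|<\e|a_i|$. The system
\begin{equation}\label{eq:parity}
 w_i=x_{i-1},\quad x_i=a_ix_{i-1}-t_iw_i\quad(1\le i\le N),\qquad x_0>0,\quad x_N>0
\end{equation}
is feasible if and only if $\prod_i(a_i-t_i)>0$. Almost surely no factor vanishes. If $|a_i-t_i|<\e|a_i|$ for some $i$, an $\e$-perturbation of $a_i$ alone reverses the sign of the product. This happens with probability at least $1-\exp(-Q(\e)/2)\ge\frac13\min\{1,Q(\e)\}$.
\end{proof}

The order in Corollary~\ref{cor:gauss} is also attained when $\EE$ contains all nonzero positions. Set $a_i=t_i=1$ in~\eqref{eq:parity} and perturb all five coefficients of each block by~\eqref{eq:models}. After eliminating $w_i$, the threshold $t_i$ becomes a random variable independent of $a_i$. It lies within $\sigma/2$ of $1$ with probability bounded below by a constant. The blocks are independent, so the same argument gives $\Prob\{\rho(A)<\e\}=\Omega(\min\{1,N\e/\sigma\})$.

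Independence cannot be dropped. Take $x_0=1$, $x_1=ax_0$ and $x_2=ax_1$ with the same $a$ in both equations, and require $(x_1,x_2)$ to lie in the convex hull of $\{(t,t^2):t\in\mathbb{Q}\}$. This system is feasible exactly when $a$ is rational, so $\rho(A)=0$ for all $a\neq0$.

The freedom in the choice of $\CC$ gives results beyond feasibility.

\begin{corollary}[Optimal values]
Let $A$ be as in Theorem~\ref{th:tail} and let $f$ be convex. Let $v_-$ and $v_+$ be the infimum and the supremum of
$
 v(A')=\inf\{f(x):(x,A'x)\in\CC\}
$
over the $\e$-perturbations $A'$ of $A$. For all $\alpha<\beta$, the expected length of $(v_-,v_+)\cap[\alpha,\beta]$ is at most $16(\beta-\alpha)Q(\e)$.
\end{corollary}

\begin{proof}
If $v_-<t<v_+$, then $\rho(A)<\e$ for the convex set $\{(x,w)\in\CC:f(x)<t\}$. Apply Theorem~\ref{th:tail} and integrate over $t\in[\alpha,\beta]$.
\end{proof}

\begin{corollary}[Linear equations]
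Let $\bar A\in\R^{n\times n}$ be nonsingular, and perturb its $N$ nonzero entries by~\eqref{eq:models}. Let $\kappa^*(A)$ be the infimum of the $\infty$-norm condition number of $D_1AD_2$ over nonsingular diagonal $D_1,D_2$. Then $\Prob\{\kappa^*(A)>t\}\le192\,nN/(\sigma t)$.
\end{corollary}

\begin{proof}
The nonzero vectors whose first nonzero coordinate is positive form a convex set $H$. For $\CC=H\times\{0\}$, feasible means singular. Almost surely $A$ is nonsingular, and then $\rho(A)$ is its componentwise distance to singularity. Rump~\cite{Rump} proved that $\kappa^*(A)\le(3+2\sqrt2)\,n/\rho(A)$. Now use Corollary~\ref{cor:gauss}.
\end{proof}

\section{Finite precision analysis}\label{s:fp}

\subsection{Floating-point data and standard cones}

The input is a real matrix $A\in\R^{m\times n}$, read with variable precision. At precision $u=2^{-p}$ the algorithm receives the matrix $\tilde A$ obtained by truncating each entry to $p+1$ significant binary digits. Thus
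\begin{equation}\label{eq:round}
 |A-\tilde A|\le u|\tilde A|.
\end{equation}
Exponents are written in binary, and $h$ denotes their largest bit length. The precision refers only to the digits read from the data. All other work is counted in bit operations.

A {\em standard cone} is a product of lines $\R$, Lorentz cones $\{(x_0,\bar x):x_0\ge\|\bar x\|\}$, and cones of positive semidefinite matrices $X$ with coordinates $X_{ab}$, $a\le b$. The half-line is the semidefinite cone of order one. The coordinates of the lines are {\em free}, the coordinates $x_0$ and $X_{aa}$ are {\em diagonal}, and the others are {\em off-diagonal}. An off-diagonal coordinate $j$ has two diagonal {\em parents} $j',j''$. They are $X_{aa}$ and $X_{bb}$ for $X_{ab}$, and both are $x_0$ in a Lorentz cone. Every $x\in K$ satisfies
\begin{equation}\label{eq:parents}
 x_j^2\le x_{j'}x_{j''}.
\end{equation}

For a set $D$ of diagonal coordinates, let $I=I(D)$ consist of $D$, the free coordinates, and the off-diagonal coordinates with both parents in $D$. By~\eqref{eq:parents}, $K_I$ is the face of $K$ on which the diagonal coordinates outside $D$ vanish. It is a standard cone in $\R^I$. Its dual cone in $\R^I$ is $\Lambda K_I$, where $\Lambda$ is the diagonal matrix with entries $0$ at the free coordinates, $2$ at the off-diagonal semidefinite coordinates, and $1$ elsewhere. We write $A_I$ for the columns of $A$ indexed by $I$.

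\subsection{The variable precision algorithm}

The algorithm computes
$$
 \Sigma(A):=\{j\text{ diagonal}:\ x_j>0\text{ for some }x\in K\text{ with }Ax=0\}.
$$
This decides (P) and (D). Write them as $Bx-\tau b=0$ and $\tau d-B\transp y-s=0$, with $x,s\in K$, $y$ free and $\tau\ge0$. Each is feasible exactly when the coordinate $\tau$ belongs to $\Sigma$.

We say that $\EE$ {\em covers} $A$ if each row of $A$ has at most one nonzero entry outside $\EE$. This allows $b$ in (P), and the coefficients of $s$ in (D), to remain unperturbed.

\begin{theorem}\label{th:alg}
There is a deterministic algorithm which, given a standard cone $K\subseteq\R^n$ and $A\in\R^{m\times n}$, works in rounds $p=1,2,\dots$. Round $p$ reads $A$ at precision $2^{-p}$ and takes $(m+n+h+p)^{\Oh(1)}$ bit operations. It has the following properties.
\begin{description}
\item[(a)] Whenever it halts, it returns $\Sigma(A)$. In that case $K_{I(\Sigma(A))}$ is the smallest face of $K$ containing $K\cap\ker A$.
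\item[(b)] If $A$ is random as in Theorem~\ref{th:tail} and $\EE$ covers $A$, the probability that it has not halted by the end of round $p$ is at most
$$
 16\,n\,Q(\e_p),\qquad\text{where }\e_p:=2^{7-p}(m+n)^2.
$$
\item[(c)] If moreover the entries in $\EE$ follow either model in~\eqref{eq:models}, the expected number of rounds is at most $\log_2(1/\sigma)+\Oh(\log(m+n))$. The expected number of bit operations is polynomial in $m$, $n$, $\log(1/\sigma)$ and the bit length $\bar h$ of the exponents of $\bar A$.
\end{description}
\end{theorem}

\begin{remark}
Part (b) also applies to finite inputs. Let $\bar A$ be an integer matrix, and increase the absolute value of each entry in $\EE$ by an independent uniform integer in $[0,2^\ell)$. Suppose that the resulting entries have at most $L$ bits. Then $Q(\e)=N2^{-\ell}$ for $\e\le2^{-L-2}$, so the algorithm halts in polynomial time with probability at least $1-16nN2^{-\ell}$. Hence $\Oh(\log(m+n))$ random bits per nonzero entry give polynomial time with high probability.

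On the remaining inputs one can call a decision procedure for the reals~\cite{Ren92}, at a cost of $L^{\Oh(1)}2^{(m+n)^{\Oh(1)}}$. The combined algorithm always halts, and its expected time is polynomial once $\ell$ exceeds a fixed polynomial in $m+n$. For dense noise, Tang and Lim~\cite{TL} obtain polynomial expected time already with logarithmic $\ell$. We do not prove this for sparse patterns.
\end{remark}

The algorithm uses one subroutine. Given a matrix $M$ and a standard cone $K$, call $x\in K$ an {\em $\eta$-solution} if $|Mx|\le\eta|M||x|$. By the theorem of Oettli and Prager~\cite{OP}, this holds if and only if $M'x=0$ for some $M'$ with $|M'-M|\le\eta|M|$.

\begin{lemma}\label{lem:support}
Let $K\subseteq\R^n$ be a standard cone and $u=2^{-p}$. Let $M$ be an $m\times n$ floating-point matrix with $p+1$ significant digits and $h$-bit exponents. With $(m+n+h+p)^{\Oh(1)}$ bit operations one can compute a set of coordinates $T=T(M,K,u)$ such that
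\begin{description}
\item[(a)] every $u$-solution is supported in $T$;
\item[(b)] some $7n^2u$-solution has support exactly $T$.
\end{description}
\end{lemma}

\begin{proof}
See \S\ref{s:support}.
\end{proof}

\begin{quote}
{\bf Algorithm ZP}$(A,K)$
\begin{description}
\item[(i)] Set $p:=1$.
\item[(ii)] Set $u:=2^{-p}$ and read $\tilde A$ at precision $u$.
\item[(iii)] Let $D$ be the set of diagonal coordinates in $T(\tilde A,K,u)$, and let $I:=I(D)$.
\item[(iv)] If $T\big([\tilde A_I\transp,-\Lambda],\,\R^m\times K_I,\,u\big)$ contains no diagonal coordinate, then {\tt HALT} and {\tt return} $D$.
\item[(v)] Set $p:=p+1$ and go to (ii).
\end{description}
\end{quote}

Step (iii) finds a face that contains all solutions. Step (iv) tries to certify that some solution lies in its relative interior.

\subsection{Analysis of the support computation}\label{s:support}

We look for the orders of magnitude of a solution, as a fixed point of a monotone map that commutes with the addition of constants. Allamigeon, Gaubert and Skomra~\cite{AGS} used maps of this kind to relate generic nonarchimedean semidefinite programs to stochastic games.

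We need two known results. The first is due to OpenAI~\cite{OpenAI}, building on~\cite{SF}; see Fearnley's account~\cite[Theorems~3.9 and~4.1]{Fearnley}. The second is a standard estimate of real algebraic geometry; explicit constants are in~\cite{BR}.

\begin{proposition}\label{prop:contr}
Let $\lambda,\delta\in(0,1)$ be rational. Given query access to a map $g:[0,1]^k\to[0,1]^k$ that is $\lambda$-Lipschitz in the max norm, a deterministic algorithm finds $v$ with $\|g(v)-v\|_\infty\le\delta$. The number of queries, and the bit lengths of the queries and of $v$, are polynomial in $k$ and the bit lengths of $\lambda$ and $\delta$. The remaining work is polynomial in these quantities and the length of the answers.
\end{proposition}

\begin{proposition}\label{prop:radius}
Suppose that a nonempty subset of $\R^n$ is defined by $s$ polynomial inequalities of degree at most $d$, $d\ge2$, with integer coefficients of at most $\tau$ bits. Then it has a point with $\log_2\|x\|\le(\tau+\log s)\,d^{\Oh(n)}$.
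\end{proposition}

Our map can only be evaluated approximately, so we adapt Proposition~\ref{prop:contr}.

\begin{lemma}\label{lem:inexact}
Let $\Phi:[0,1]^k\to[0,1]^k$ be $1$-Lipschitz in the max norm, and let $\delta\in(0,1)$ be rational. A point with $\|\Phi(v)-v\|_\infty\le\delta$ can be found in polynomial time from evaluations of $\Phi$ with error at most $\delta/3$.
\end{lemma}

\begin{proof}
Let $\lambda=1-\delta/3$, and run the algorithm of Proposition~\ref{prop:contr} with tolerance $\delta/3$. We answer its queries $v^1,v^2,\dots$ with points $f^1,f^2,\dots$ of the cube such that
\begin{equation}\label{eq:answers}
 \|f^s-f^t\|_\infty\le\lambda\|v^s-v^t\|_\infty,
 \qquad
 \|f^t-\lambda\Phi(v^t)\|_\infty\le\delta/3.
\end{equation}
To define $f^t_i$, consider the intervals with center $f^s_i$ and radius $\lambda\|v^s-v^t\|_\infty$ for $s<t$, and let $Y$ be their intersection. Let $Y'$ be the intersection of $[0,1]$ with the interval of center $\lambda\Phi_i(v^t)$ and radius $\delta/3$. By~\eqref{eq:answers} for the earlier answers, all the intervals used to define $Y$ and $Y'$ meet pairwise. Hence $Y\cap Y'\neq\emptyset$. An approximate evaluation of $\Phi$ gives a point of $Y'$. Let $f^t_i$ be the nearest point to it in $Y$. Then $f^t_i\in Y\cap Y'$, which preserves~\eqref{eq:answers}. Each answer is an evaluated number plus a signed sum of at most $t$ radii, so it has polynomial length.

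Any finite list of these answers extends to a $\lambda$-Lipschitz map of the cube, namely $g_i(v)=\min\{1,\min_s(f^s_i+\lambda\|v-v^s\|_\infty)\}$. So the algorithm halts within its bounds, with some output $v$. Answer one more query at $v$, with value $f$, and extend again. The run is a valid run on this extension, so $\|f-v\|_\infty\le\delta/3$. Together with~\eqref{eq:answers} and the choice of $\lambda$, this gives $\|\Phi(v)-v\|_\infty\le\delta$.
\end{proof}

Let $M,K,u$ be as in Lemma~\ref{lem:support}. Let $T$ be a set of coordinates that contains the parents of its off-diagonal members. For $v\in\R^T$ put $U_j=2^{v_j}$ for $j\in T$ and $U_j=0$ otherwise, and define
$$
 \XX(v):=\{x\in K:\ |x|\le U,\ |Mx|\le u|M|U\},
 \qquad
 \gamma_j(v):=\max_{x\in\XX(v)}\frac{|x_j|}{U_j}\quad(j\in T).
$$

\begin{lemma}\label{lem:eval}
For rational $v$ and $\eta\in(0,1)$, the number $\gamma_j(v)\in[0,1]$ can be computed with error $\Oh(\eta)$ in time polynomial in $m,n,h,p,\log(1/\eta)$ and the bit length of $v$.
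\end{lemma}

\begin{proof}
For $k\in T$ let $W_k=\min\{U_k,\sqrt{U_{k'}U_{k''}}\}$ if $k$ is off-diagonal, and $W_k=U_k$ otherwise. Substitute $x_k=W_k\xi_k$. By~\eqref{eq:parents}, on $K_T$ the bound $|x|\le U$ is equivalent to $\xi\in[-1,1]^T$.

Divide each row constraint by $(|M|U)_i$, omitting the rows where this is zero. It becomes $|\langle r_i,\xi\rangle|\le u$ with $\|r_i\|_1\le1$. After a diagonal congruence, each semidefinite block has diagonal entries $\xi_k$ and off-diagonal entries $\theta_k\xi_k$, where $\theta_k=W_k/\sqrt{U_{k'}U_{k''}}\le1$. Here we delete the rows and columns whose diagonal coordinate is outside $T$, and put zeros at the other positions outside $T$. The same holds for a Lorentz cone written as an arrow matrix.

Thus $\XX(v)$ is described by one linear matrix inequality $\mathcal L(\xi)\succeq0$, of order $\Oh(m+n)$, with coefficients in $[-1,1]$. Let $\xi^0$ equal $u/2$ at the diagonal coordinates and $0$ elsewhere. Then $\mathcal L(\xi^0)\succeq(u/2){\rm Id}$.

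The coefficients, and the ratio $W_j/U_j$, can be approximated in polynomial time. Indeed, in row $i$ factor out the largest power of two occurring in a term of $(|M|U)_i$. What remains is a denominator between $1$ and $2n$, together with mantissas and numbers $2^t$ with rational $t\le0$. The latter are needed only to absolute accuracy.

Keeping the constraints $|\xi_k|\le1$ exact, we so obtain a rational pencil $\tilde{\mathcal L}$ with $\|\tilde{\mathcal L}(\xi)-\mathcal L(\xi)\|\le\eta u/4$ on the cube. If $\xi$ is feasible for either pencil, then $(1-\eta)\xi+\eta\xi^0$ is feasible for the other. Hence the maxima of $\pm\xi_j$ for the two pencils differ by at most $2\eta$. The feasible set of $\tilde{\mathcal L}$ lies in the cube and contains a ball of radius $u/(m+n)^{\Oh(1)}$ about $\xi^0$. The ellipsoid method~\cite{GLS} therefore finds its maxima within $\eta$ in polynomial time. Finally, $\gamma_j(v)=(W_j/U_j)\max|\xi_j|$.
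\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Within a fixed orthant, the $u$-solutions with $|x_j|=1$ are defined by at most $2^n+\Oh(m+n)$ polynomial inequalities, using principal minors for the semidefinite blocks. They have degree at most $n+1$, and integer coefficients of $\Oh(2^h+p+n\log n)$ bits. By Proposition~\ref{prop:radius} we can write down a positive integer $R$ of polynomial bit length with the following property:
\begin{equation}\label{eq:R}
 \text{if some $u$-solution has $x_j\ne0$, then one has $|x_j|>2^{1-R}\|x\|_\infty$.}
\end{equation}

We maintain a set $T$ with property (a), starting from all coordinates. Off-diagonal coordinates with a parent outside $T$ are removed at once, which preserves (a) by~\eqref{eq:parents}. If $T$ becomes empty, we return it. Otherwise define $F:\R^T\to\R^T$ by
$$
 F_j(v):=v_j+\log_2\max\{2\gamma_j(v),\tfrac12\}
 =\log_2\max\Big\{2\max_{x\in\XX(v)}|x_j|,\ \frac{U_j}2\Big\}.
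$$
The set $\XX(v)$ grows with $v$, and it is multiplied by $2^t$ when $t$ is added to all coordinates of $v$. So $F$ is monotone and commutes with the addition of constants, and hence is $1$-Lipschitz in the max norm. Let $\Phi$ be $F$ followed by the projection onto $[-R,0]^T$. Rescale this cube and apply Lemma~\ref{lem:inexact} with $\delta=1/(2R)$, evaluating $\Phi$ by Lemma~\ref{lem:eval}. In polynomial time we get $v\in[-R,0]^T$ with $\|\Phi(v)-v\|_\infty\le1/2$. By the definition of $\Phi$,
\begin{equation}\label{eq:fixed}
 \gamma_j(v)=1\ \Longrightarrow\ v_j\ge-\tfrac12,
 \qquad\quad
 v_j>-R+\tfrac12\ \Longrightarrow\ \gamma_j(v)\ge2^{-3/2}>\tfrac13 .
\end{equation}

Suppose first that $v_j\le-R+1/2$ for some $j$. Let $x\ne0$ be a $u$-solution, and let $\lambda=\max_{k\in T}|x_k|/U_k$ be attained at $k$. Then $x/\lambda\in\XX(v)$, so $\gamma_k(v)=1$. By~\eqref{eq:fixed}, $\lambda\le\sqrt2\|x\|_\infty$, and hence $|x_j|\le\lambda U_j\le2^{1-R}\|x\|_\infty$. By~\eqref{eq:R}, all $u$-solutions have $x_j=0$. We remove $j$ from $T$ and start again. This happens at most $n$ times.

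In the other case we return $T$, and we must check (b). By~\eqref{eq:fixed}, for each $j\in T$ there is $x^j\in\XX(v)$ with $|x^j_j|\ge U_j/3$. Let $x=\sum_{j\in T}t_jx^j\in K_T$, with the $t_j$ independent and uniform on $[0,1]$. Conditioning on all coefficients but $t_j$ shows that $|x_j|<U_j/(7n)$ has probability at most $6/(7n)$. So some choice gives $|x|\ge U/(7n)$. This $x$ has support $T$, and
$
 |Mx|\le nu|M|U\le7n^2u|M||x|.
$
\end{proof}

\subsection{Analysis of the termination condition}

\begin{lemma}[Correctness]\label{lem:correct}
If Algorithm ZP halts, then $K\cap\ker A$ is contained in $K_I$ and meets its relative interior. In particular $D=\Sigma(A)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:round}, every $x\in K\cap\ker A$ is a $u$-solution for $\tilde A$. By Lemma~\ref{lem:support}(a), its diagonal coordinates outside $D$ vanish, so $x\in K_I$.

Suppose that $\ker A_I$ misses the interior of $K_I$ in $\R^I$. By separation, the dual cone $\Lambda K_I$ contains a nonzero vector orthogonal to $\ker A_I$. That is, $A_I\transp y=\Lambda z\neq0$ for some $y\in\R^m$ and $z\in K_I$. By~\eqref{eq:round}, $(y,z)$ is a $u$-solution of the system in step (iv). Since the algorithm halted, all diagonal coordinates of $z$ vanish. Then $\Lambda z=0$ by~\eqref{eq:parents}, a contradiction.
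\end{proof}

\begin{lemma}[Termination]\label{lem:term}
Assume that $\EE$ covers $A$, that $\e_p\le1$, and that $\Sigma(A')=\Sigma(A)$ for every $\e_p$-perturbation $A'$ of $A$. Then Algorithm ZP halts by the end of round $p$.
\end{lemma}

\begin{proof}
Let $\eta=7(m+n)^2u=7\e_p/128$. Call a matrix {\em close} if each of its entries is the corresponding entry of $A$ times at most four factors $(1+\delta)^{\pm1}$ with $|\delta|\le\eta$. By~\eqref{eq:round}, $\tilde A$ is close, with one factor.

We claim that $\Sigma(A')=\Sigma(A)$ for every close $A'$. In each row that has a nonzero entry outside $\EE$, divide by the multiplier of that entry. The kernel does not change, and the new matrix agrees with $A$ outside $\EE$. Its other entries carry at most eight factors, so their relative change is at most $8\eta/(1-8\eta)<\e_p$ (see~\cite[Lemma~3.1]{Higham}). The claim follows from the hypothesis.

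Suppose that round $p$ is reached. As in Lemma~\ref{lem:correct}, $\Sigma(A)\subseteq D$. By Lemma~\ref{lem:support}(b) and the Oettli--Prager theorem, there is a close matrix whose kernel contains a point of $K$ that is positive on $D$. The claim gives $D=\Sigma(A)$.

Suppose that the set in step (iv) contains a diagonal coordinate $j$, so that $j\in D$. The same two results give $y\in\R^m$ and $z\in K_I$ with $z_j>0$ and
$$
 (A'_I)\transp y=({\rm Id}+\Delta)\Lambda z,
$$
where $|A'_I-\tilde A_I|\le\eta|\tilde A_I|$ and $\Delta$ is diagonal with entries in $[-\eta,\eta]$. Let $\Theta$ be the diagonal matrix with entries $1+u$ on $D$ and $1$ on $I\setminus D$. Define $A''$ by $A''_I=A'_I({\rm Id}+\Delta)^{-1}\Theta$, keeping the other columns of $A$. Then $A''$ is close and $(A''_I)\transp y=\Theta\Lambda z$.

By the claim, $\Sigma(A'')=D$. Hence some $x\in K\cap\ker A''$ has $x_j>0$, and this $x$ lies in $K_I$. But then
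$$
 0=\langle y,A''x\rangle=\langle\Lambda z,x\rangle+u\sum_{k\in D}z_kx_k\ge uz_jx_j>0.
$$
So there is no such $j$, and the algorithm halts.
\end{proof}

\section{Proof of the main results}\label{s:proof}

To prove Theorem~\ref{th:tail}, we generate $A$ by first drawing a grid of quantiles and then drawing one of its cells. We arrange that all $\e$-perturbations of $A$ lie in that cell, so that Lemma~\ref{lem:grid} applies. Theorem~\ref{th:alg} then follows from Lemma~\ref{lem:term}.

\begin{proof}[Proof of Theorem~\ref{th:tail}]
Write $Q_e=Q_e(\e)>0$ and $Q=Q(\e)$. We may assume $Q\le1/16$. Let $L_e$ be the largest integer smaller than $1/(2Q_e)$. Then $L_e\ge7$, and
\begin{equation}\label{eq:s}
 \frac1{2L_e}>Q_e,
 \qquad
 s:=\sum_e\frac1{L_e}\le\sum_e\frac{2Q_e}{1-2Q_e}\le\frac{16}7Q\le\frac17 .
\end{equation}

Let $q_e:(0,1)\to\R$ be the quantile function of $a_e$. It is nondecreasing and maps the uniform distribution to that of $a_e$. For $t,t'\in(0,1)$,
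\begin{equation}\label{eq:quantile}
 |t'-t|>Q_e\quad\Longrightarrow\quad|q_e(t')-q_e(t)|>\e|q_e(t)|.
\end{equation}
Otherwise $q_e$ would map the whole interval between $t$ and $t'$ to within $\e|q_e(t)|$ of $q_e(t)$, contrary to the definition of $Q_e$.

Draw $\theta_e\in(0,1)$ and $k_e\in\{0,\dots,L_e-1\}$ uniformly, all independently. Let $t_e$ be the fractional part of $(k_e+\theta_e+\frac12)/L_e$. The $t_e$ are independent and uniform, so we may take $a_e=q_e(t_e)$.

Condition on $\theta$, and consider the grid with nodes
$$
 q_e\big((k+\theta_e)/L_e\big),\qquad k=0,\dots,L_e-1.
$$
These nodes are distinct by~\eqref{eq:s} and~\eqref{eq:quantile}. The vectors $(k_e)$ with $k_e\le L_e-2$ for all $e$ index the cells, the $e$th interval running from node $k_e$ to node $k_e+1$. For such a vector, $t_e$ is at distance $1/(2L_e)$ from the parameters of both nodes. By~\eqref{eq:quantile}, all $\e$-perturbations of $A$ lie in the cell. So $\rho(A)<\e$ implies that the cell is mixed for the ratio set defined by~\eqref{eq:ratio}.

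There are $\prod_eL_e-\prod_e(L_e-1)$ other vectors $(k_e)$. Add this number to the bound of Lemma~\ref{lem:grid} and divide by $\prod_eL_e$. The result is
$$
 \Prob\{\rho(A)<\e\mid\theta\}
 \le2\Big[\prod_e\Big(1+\frac2{L_e}\Big)-\prod_e\Big(1-\frac1{L_e}\Big)\Big]
 \le2\,(\exp(2s)-1+s).
$$
For $s\le1/7$ we have $\exp(2s)-1\le5s/2$. The right-hand side is therefore at most $7s\le16Q$. Averaging over $\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Each round of Algorithm ZP makes two calls to Lemma~\ref{lem:support}, which gives its cost. Part (a) is Lemma~\ref{lem:correct}.

For (b) we may assume $\e_p\le1$, since $Q_e(\e)=1$ for $\e>1$. For each diagonal coordinate $j$, let $\rho_j$ be the function $\rho$ of the convex set
$
 \{x\in K:x_j>0\}\times\{0\}.
$
If $\rho_j(A)\ge\e_p$ for all $j$, then $\Sigma$ is constant on the $\e_p$-perturbations of $A$, and Lemma~\ref{lem:term} applies. Theorem~\ref{th:tail} and a union bound over at most $n$ coordinates give (b).

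For (c), let $p^*$ be the number of rounds. By (b) and Corollary~\ref{cor:gauss},
$$
 \Prob\{p^*>p\}\le2^{12-p}\,nN(m+n)^2/\sigma .
$$
Since $N\le mn$, this gives the bound on $\Ex p^*$. It also shows that each moment of $p^*$ is polynomial in $\log((m+n)/\sigma)$.

The binary exponent of a Gaussian variable with mean in $[-1,1]$ and variance $\sigma^2$ exceeds $t$ in absolute value with probability $\Oh(2^{-t}/\sigma)$. Hence $\Prob\{h>\bar h+t\}=\Oh(N2^{-t}/\sigma)$, and each moment of $h$ is polynomial in $\bar h+\log((m+n)/\sigma)$. The total cost is $(m+n+h+p^*)^{\Oh(1)}$, so its expectation is polynomial as stated.
\end{proof}

\section*{List of main symbols}

\begin{tabular}{ll}
$\CC$, $c(A)$, $\sigma$, $K_T$ & Section~\ref{s:intro}\\
$\EE$, $N$, $\rho(A)$, $Q_e(\e)$, $Q(\e)$, $S(\DD)$, $G$, $L_e$ & Section~\ref{s:cond}\\
$u$, $p$, $h$, $\tilde A$, $I(D)$, $\Lambda$, $\Sigma(A)$, $\e_p$, $T(M,K,u)$ & Section~\ref{s:fp}\\
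$\XX(v)$, $\gamma_j(v)$, $R$ & \S\ref{s:support}
\end{tabular}

\begin{thebibliography}{99}
\small

\bibitem{AGS} X.~Allamigeon, S.~Gaubert and M.~Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. {\em J. Symbolic Comput.}, 85:25--54, 2018.

\bibitem{AB} D.~Amelunxen and P.~B\"urgisser. Probabilistic analysis of the Grassmann condition number. {\em Found. Comput. Math.}, 15:3--51, 2015.

\bibitem{BR} S.~Basu and M.-F.~Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. {\em J. Symbolic Comput.}, 45:1270--1279, 2010.

\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. {\em SIAM J. Comput.}, 35:855--881, 2006.

\bibitem{BCL} P.~B\"urgisser, F.~Cucker and M.~Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. {\em Math. Comp.}, 77:1559--1583, 2008.

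\bibitem{ChC} D.~Cheung and F.~Cucker. Smoothed analysis of componentwise condition numbers for sparse matrices. arXiv:1302.6004, 2013.

\bibitem{CPR} F.~Cucker, J.~Pe\~na and V.~Roshchina. Solving second-order conic systems with variable precision. arXiv:1104.1352, 2011.

\bibitem{DST} J.~Dunagan, D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011, 2003.

\bibitem{Fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Higham} N.~J.~Higham. {\em Accuracy and Stability of Numerical Algorithms}. SIAM, 1996.

\bibitem{Lewis} A.~S.~Lewis. The structured distance to ill-posedness for conic systems. {\em Math. Oper. Res.}, 29:776--785, 2004.

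\bibitem{OP} W.~Oettli and W.~Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. {\em Numer. Math.}, 6:405--409, 1964.

\bibitem{OpenAI} OpenAI. Strongly polynomial linear programming. Preprint, 2026.

\bibitem{PT} G.~Pataki and A.~Touzov. How do exponential size solutions arise in semidefinite programming? {\em SIAM J. Optim.}, 34:977--1005, 2024.

\bibitem{Ren92} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part~I. {\em J. Symbolic Comput.}, 13:255--299, 1992.

\bibitem{Ren95} J.~Renegar. Linear programming, complexity theory and elementary functional analysis. {\em Math. Program.}, 70:279--351, 1995.

\bibitem{Rump} S.~M.~Rump. Ill-conditioned matrices are componentwise near to singularity. {\em SIAM Review}, 41:102--112, 1999.

\bibitem{SST} A.~Sankar, D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of the condition numbers and growth factors of matrices. {\em SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

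\bibitem{SF} A.~Soleymani and G.~Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

\bibitem{ST} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\em J. ACM}, 51:385--463, 2004.

\bibitem{TL} T.~Tang and L.-H.~Lim. Semidefinite programming is almost always polynomial time. arXiv:2612.27844, 2026.

\bibitem{YC} Y.~Yomdin and G.~Comte. {\em Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\end{document}
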